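# Can the information lost by smoothing be recovered? Critical dimensions in calmed nonlinear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calming approach to nonlinear regression first compresses the data by a linear smoothing operator. This makes independence of the errors unnecessary, but it may inflate the variance by a constant factor. We ask whether a second step can remove this factor. Let $p$ be the parameter dimension and $N$ the effective sample size. For uncorrelated errors, a randomized Gauss–Newton step removes it when $p^2\ll N$. When $p^2\gg N$, there are models in which the smoothed estimator is asymptotically minimax, constant included, although it discards an arbitrarily large share of the Fisher information. If the errors of the nonlinear observations are also normal and $k$-wise independent, with $\log p\le k\le p$, the critical dimension is $(kN^2)^{1/3}$ up to a logarithmic factor. No fixed order of independence moves it beyond $N^{2/3}\log N$, whereas full independence gives $N$. The transition at $p^2\asymp N$ already occurs for one softplus neuron.

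*AMS 2010 Subject Classification:* Primary 62F10, 62C20. Secondary 62J02.

## 1 Introduction

In linear regression, the risk of least squares depends on the errors only through their covariance. This paper studies how much of this fact survives in the nonlinear model
$$
Y=m(\theta^*)+\varepsilon\in\mathbb R^n,\qquad \theta^*\in\mathbb R^p,\qquad \mathbb E\varepsilon=0,\quad \operatorname{Var}\varepsilon=I_n ,
$$
when $p$ is large. Let $G(\theta)$ be the $n\times p$ Jacobian of $m$, and put $G=G(\theta^*)$, $F=G^\top G$, $G^+=F^{-1}G^\top$. We call an estimator *efficient* if its error equals $G^+\varepsilon$ up to a smaller-order term. The covariance of this leading term is $F^{-1}$.

Such Fisher expansions in growing dimension are usually derived for independent observations; see Portnoy (1988), He and Shao (2000), and Ostrovskii and Bach (2021). The *calming* approach of Spokoiny (2023) avoids independence. One fixes a smoothing operator $\mathcal S:\mathbb R^n\to\mathbb R^q$ and treats the smoothed response as an additional parameter. The resulting estimator $\tilde\theta$ minimizes $\|\mathcal SY-\mathcal Sm(\theta)\|$ over a local set, and its analysis needs only a deviation bound for $\|\mathcal S\varepsilon\|$. The remainder is of order $q/\sqrt N$, where the effective sample size $N$ is the squared radius of curvature of the model. Hence $q$ has to be moderate.

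Smoothing has a price. For $\mathcal S\mathcal S^\top=I_q$, the leading term of $\tilde\theta-\theta^*$ has covariance $(G^\top\mathcal S^\top\mathcal SG)^{-1}$. Section 4.2.1 of Spokoiny (2023) assumes that this is at most $\mathtt C_{\mathcal S}F^{-1}$ for a constant $\mathtt C_{\mathcal S}\ge1$. The value $1$ is attained by projecting on the tangent space at the unknown $\theta^*$. Our question is:

*If $q\asymp p$ and $\mathtt C_{\mathcal S}>1$, can the discarded information be recovered?*

The obvious remedy is to smooth again along the tangent space at $\tilde\theta$. But the new operator depends on the noise, and sample splitting is unavailable without independence. We show that this obstacle affects every estimator, and we find the dimension at which it appears.

### Contributions of this paper

The table gives the critical dimension for efficiency over smooth models, with no restriction on $n$.

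| Errors | Critical dimension |
|---|---|
| uncorrelated | $N^{1/2}$ |
| $k$-wise independent normal, $k$ even and fixed | between $N^{2k/(3k+2)}$ and $N^{2/3}\log N$ |
| condition $(\varepsilon_k)$ below, $\log p\le k\le p$ | $(kN^2)^{1/3}$, up to a factor $\log p$ |
| independent normal | $N$ |

**Fisher expansions without independence.** Theorems 2.1 and 2.2 give finite sample expansions with the efficient leading term, and their remainders do not involve $n$. For uncorrelated errors, the tangent space is taken at a randomly perturbed point. This is a relative of Le Cam's discretization (van der Vaart, 1998, Section 5.7) and of stability arguments in adaptive data analysis (Bassily et al., 2016).

**Exact minimax constants.** Beyond the critical dimension, Theorems 3.2 and 3.3 give models with arbitrarily large $\mathtt C_{\mathcal S}$ in which $\tilde\theta$ cannot be improved. The conditions $p^2\ll N$ and $p^{3/2}\ll N$ also appear in Spokoiny (2024), where they control the remainder for a sub-vector of one estimator. Here they concern the full vector and all estimators. The efficiency bounds of Hansen (2022) also use second moments, but they treat unbiased estimation in linear models.

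**A reflection construction.** The main new device is an error law under which $\theta^*$ cannot be told from its mirror image in the axis through $\tilde\theta$. We combine it with tools from tensor PCA (Wein et al., 2019; Kunisky et al., 2019) and with the correction method of O'Donnell and Zhao (2018). No computational assumption is used.

### Organization of the paper

Section 2 states the expansions and Section 3 the lower bounds. Section 4 treats a single neuron. Appendix A collects three tools, and Appendix B contains the proofs. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 2 Fisher expansions after a second smoothing

### 2.1 Conditions

We rescale the parameter so that the information is at least one in every direction.

**$(\nabla m)$** *It holds $F\ge I_p$.*

**$(\nabla^2m)$** *On the ball $\|\theta-\theta^*\|\le\sqrt N/2$, the map $m$ is $C^2$ and $\|\nabla^2m(\theta)[h^{\otimes2}]\|\le N^{-1/2}\|h\|^2$.*

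**$(\nabla^\infty m)$** *In addition, $m$ equals its Taylor series on this ball, and*
$$
\|\nabla^lm(\theta^*)[h^{\otimes l}]\|\le l!\,N^{-(l-1)/2}\|h\|^l,\qquad l\ge2 .
$$

For the errors we use the following conditions, where $k$ is even.

**$(\varepsilon_2)$** *It holds $\mathbb E\varepsilon=0$ and $\operatorname{Var}\varepsilon=I_n$.*

**$(\varepsilon_k)$** *In addition, the errors $\varepsilon_i$ for which $m_i$ is not affine have the same mixed moments up to order $k$ as independent standard normal variables.*

The pilot $\tilde\theta$ may depend on $\varepsilon$ in any way. We fix $r>0$ and put $\Omega=\{\|\tilde\theta-\theta^*\|\le r\}$. For a calmed pilot with $q\asymp p$, the radius $r$ is of order $\sqrt p$.

Given a point $\bar\theta$, we smooth by $G(\bar\theta)^\top$ and make one Gauss–Newton step:
$$
\hat\theta=\tilde\theta+\{G(\bar\theta)^\top G(\tilde\theta)\}^{-1}G(\bar\theta)^\top\{Y-m(\tilde\theta)\}. \tag{2.1}
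$$
If this expression is undefined, we set $\hat\theta=\tilde\theta$.

### 2.2 Expansions

**Theorem 2.1.** *Assume $(\nabla m)$, $(\nabla^2m)$, and $(\varepsilon_2)$. Let $t\ge1$ and $t^{3/2}r\sqrt{p/N}\le1/8$. Take $\bar\theta=\tilde\theta+tr\gamma$, where $\gamma\sim\mathcal N(0,I_p)$ is independent of $(\varepsilon,\tilde\theta)$. Then, for any fixed matrix $Q$, with probability at least $\mathbb P(\Omega)-4/t$,*
$$
\|Q(\hat\theta-\theta^*-G^+\varepsilon)\|\le \frac{C}{\sqrt N}\bigl(t^2r\sqrt p\,\|Q\|_{\rm Fr}+r^2\|Q\|\bigr).
$$

For $r\asymp\sqrt p$, the remainder is of order $\|Q\|_{\rm Fr}\,p/\sqrt N$. This covers both the full vector and each single coordinate. The second result uses higher moments in place of randomization.

**Theorem 2.2.** *Assume $(\nabla m)$, $(\nabla^\infty m)$, and $(\varepsilon_k)$ with $2\le k\le p$. Define*
$$
\ell_k=\min\{k,\log(e^2p/k)\},\qquad \varkappa_k^2=\frac{r^2}{N}\,p^{1/k}\sqrt{\frac{p\,\ell_k^3}{k}},
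$$
*and let $\varkappa_k\le c$. Take $\bar\theta=\tilde\theta$. Then, for $t\ge1$, with probability at least $\mathbb P(\Omega)-2/t$,*
$$
\|\hat\theta-\theta^*-G^+\varepsilon\|\le C\bigl(t\varkappa_k\sqrt p+r^2/\sqrt N\bigr).
$$

### 2.3 Risk and critical dimension

The expansions hold in probability, so we use the truncated risk
$$
\mathscr R(\hat\theta)=\mathbb E\min\{\|\hat\theta-\theta^*\|^2/p,\;2\}.
$$
Suppose $\|\tilde\theta-\theta^*\|=O_{\mathbb P}(\sqrt p)$. Take $r=t\sqrt p$ and let $t\to\infty$ slowly. Since the loss is bounded and Lipschitz, we obtain
$$
\hat\theta-\theta^*=G^+\varepsilon+o_{\mathbb P}(\sqrt p),\qquad \mathscr R(\hat\theta)\le p^{-1}\operatorname{tr}F^{-1}+o(1). \tag{2.2}
$$
This holds under Theorem 2.1 if $p^2\ll N$, and under Theorem 2.2 if
$$
p^{3+2/k}\,\ell_k^3\ll kN^2. \tag{2.3}
$$
It is uniform over the models and error laws for which the bound on the pilot is uniform. For fixed $k$, condition (2.3) reads $p\ll N^{2k/(3k+2)}$. For independent normal errors we may take $k\asymp p$, and it reads $p\ll N$.

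## 3 Minimax risk beyond the critical dimension

Throughout this section, $p\to\infty$, $p/N\to0$, and $b\ge1$ is fixed.

### 3.1 A model with a linear and a tensor block

Let $J\ge2$ be even and $M\ge1$ an integer. Let $U$ be the isometry that repeats each entry of a tensor in $(\mathbb R^p)^{\otimes J}$ exactly $M$ times and divides by $\sqrt M$. Define
$$
m(\theta)=\Bigl(\theta,\ \lambda\,U\bigl(\theta/\|\theta\|\bigr)^{\otimes J}\Bigr),\qquad \lambda=256\,b^2\sqrt N,\qquad \|\theta^*\|=R=256\,b\sqrt{NJ}. \tag{3.1}
$$

**Lemma 3.1.** *For all $J$ and $M$, this model satisfies $(\nabla m)$ and $(\nabla^\infty m)$. With $u=\theta^*/R$, it holds $F=I_p+b^2(I_p-uu^\top)$.*

Let $\mathcal S$ select the first block $Z$ of $Y$. The smoothed model is linear, so the calmed estimator is $\tilde\theta=Z$, with $q=p$ and $\mathtt C_{\mathcal S}=1+b^2$. Under $(\varepsilon_2)$ its risk is at most $1$. By (2.2), the risk $1/(1+b^2)+o(1)$ is attainable below the critical dimension. For independent normal errors it is attainable for all $p\ll N$.

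For a class $\mathcal E$ of error laws, define the minimax risk
$$
\mathscr R^*(\mathcal E)=\inf_{\hat\theta}\ \sup_{\|\theta^*\|=R}\ \sup_{\operatorname{Law}(\varepsilon)\in\mathcal E}\mathscr R(\hat\theta).
$$
The infimum is over all estimators, including randomized ones. The least favourable law may depend on $\theta^*$.

### 3.2 Lower bounds

Let $\mathcal E_2$ be the class of laws satisfying $(\varepsilon_2)$.

**Theorem 3.2.** *For $J=2$ and $M=1$,*
$$
1-Cb^2\sqrt N/p-o(1)\le\mathscr R^*(\mathcal E_2)\le1 .
$$
*In particular, the calmed estimator is asymptotically minimax when $p^2\gg N$.*

For $2\le j\le k\le p$, let $\mathcal E_{k,j}$ be the class of laws with standard normal marginals and the following property. Every set of at most $k$ errors that contains at most $j$ errors of the first block is independent. These laws satisfy $(\varepsilon_k)$, and $\mathcal E_{k,k}$ is the class of all $k$-wise independent standard normal errors.

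**Theorem 3.3.** *Suppose that*
$$
p^3\ge Cb^4\,k\,j^3N^2\log^3p . \tag{3.2}
$$
*Then $\mathscr R^*(\mathcal E_{k,j})\to1$ for $J=2\lceil(2j+5)\log p\rceil$ and $M=p^{4J+4j+6}$.*

*If $k$ is fixed and $p\ge N^{2/3+\epsilon}$, the same conclusion holds with some $J$ depending only on $k$ and $\epsilon>0$. In this case $n$ is polynomial in $p$.*

Under all laws constructed in the proofs, $\|\mathcal S\varepsilon\|^2$ is exactly $\chi^2_p$. Thus the noise condition of Spokoiny (2023) is satisfied.

### 3.3 Critical dimension

For $k\ge\log p$, condition (3.2) with $j=2$ matches (2.3) up to logarithms. With $j=k$ fixed, it shows that $k$-wise independence of all errors does not give efficiency for $p\gg N^{2/3}\log N$.

The exponent has a simple informal explanation. The proof confuses two directions at an angle of about $\sqrt{p/N}$. This takes an error tensor of order $J$ and size about $(N/p)^{J/2}$. Polynomials of degree $k$ do not detect such a tensor when its size is below about $(p/k)^{J/4}$. The two sizes agree at $p^3=kN^2$.

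**Remark 3.1.** Theorem 3.2 uses $n\asymp N$ at the threshold, whereas Theorem 3.3 uses $n\gg N$. For $\mathcal E_{k,k}$ with $k\ge4$, this difference is necessary. Assume $(\nabla m)$, $(\nabla^\infty m)$, and $n=O(N)$. Let all errors jointly have Gaussian moments up to order four, and let $\tilde\theta=\theta^*+A\varepsilon+o_{\mathbb P}(\sqrt p)$ for a deterministic $A$ with $\|A\|=O(1)$. Then (2.2) holds for all $p\ll N$; see Section B.2.

**Remark 3.2.** We do not determine the exact exponent for a fixed $k\ge4$. For the class $\mathcal E_{k,k}$ with growing $k$, the two bounds place the required $k$ between $(p^3/N^2)^{1/4}$ and $p^3/N^2$, up to logarithms.

## 4 A single neuron

This section shows that the transition for uncorrelated errors occurs in the simplest network. Let $\sigma(t)=\alpha^{-1}\log(1+e^{\alpha t})$ be the softplus activation. Consider the $2n$ observations
$$
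Y_i^\pm=\sigma(\pm X_i^\top u)+\varsigma\,\varepsilon_i^\pm,\qquad i\le n,\qquad\|u\|=1 .
$$

**$(X)$** *It holds $\|X_i\|^2=p$ and $\sum_iX_iX_i^\top=nI_p$. For all $a\in\mathbb R^n$,*
$$
\Bigl\|\sum_ia_i(X_iX_i^\top-I_p)\Bigr\|_{\rm Fr}^2\le \mathtt C_X(n+p^2)\|a\|^2 .
$$

Such designs exist with $\mathtt C_X=2$ whenever $p$ is a power of $4$ and divides $n$. Indeed, $\mathbb R^p$ then has $p/2+1$ mutually unbiased orthonormal bases (Calderbank et al., 1997). Scale them by $\sqrt p$ and run through them cyclically. The matrices $X_iX_i^\top-I_p$ from different bases are orthogonal, and their Gram matrix within one basis is at most $p^2I_p$.

Put $\theta^*=Ru$ with $R^2=n/(2\varsigma^2)$. Since $\sigma(t)-\sigma(-t)=t$, smoothing by the design matrix gives a linear model. The calmed estimator is
$$
Z=\frac Rn\sum_iX_i(Y_i^+-Y_i^-),
$$
and its risk is at most $1$.

**Theorem 4.1.** *Assume $(X)$. Fix $\alpha,\varsigma,\mathtt C_X$, and let $p\to\infty$ and $n/p\to\infty$. There are $c_1,C_1>0$, depending only on $\alpha$ and $\mathtt C_X$, with the following properties.*

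1. *If $n\gg p^2$, the estimator of Theorem 2.1 satisfies (2.2) uniformly over $\mathcal E_2$, and $\limsup\mathscr R^*(\mathcal E_2)\le1-c_1$.*
2. *If $n\le p^2$, then $\liminf\mathscr R^*(\mathcal E_2)\ge1-C_1/\varsigma$.*

So, for a large noise level, the nonlinear part of the activation is almost useless until $n$ exceeds $p^2$. For $n\gg p^2$ it can be used in full.

## A Random tensors and limited independence

We use two classical facts. By Banach (1938), the norm of a real symmetric tensor as a multilinear form equals $\|\mathcal T\|=\sup_{\|u\|=1}|\mathcal T[u^{\otimes l}]|$. The matrix Khintchine inequality (Buchholz, 2001) states that, for symmetric matrices $H_i$, independent standard normal $\gamma_i$, and even $k$,
$$
\mathbb E\operatorname{tr}\Bigl(\sum_i\gamma_iH_i\Bigr)^k\le k^{k/2}\operatorname{tr}\Bigl(\sum_iH_i^2\Bigr)^{k/2}. \tag{A.1}
$$

The first lemma uses the symmetric version (Hastings, 2020) of the Kikuchi matrices of Wein et al. (2019). A reweighting, in the spirit of Hsieh et al. (2023), allows correlated tensor entries.

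**Lemma A.1.** *Let $A_i$ be symmetric tensors of order $l\ge2$ on $\mathbb R^p$ with $\sum_iA_i[u^{\otimes l}]^2\le1$ for all unit $u$. Let the $\varepsilon_i$ have standard Gaussian mixed moments up to an even order $k$, and put $\mathcal T=\sum_i\varepsilon_iA_i$. For any integer $s_0\ge1$ and $w=1+2p/s_0$,*
$$
(\mathbb E\|\mathcal T\|^k)^{1/k}\le2\sqrt k\;w^{\lceil l/2\rceil/2}\,(ew)^{\lfloor l/2\rfloor s_0/k}.
$$

*Proof.* Put $h=\lfloor l/2\rfloor$, $h'=l-h$, $s=hs_0$, and $s'=s+h'-h$. View $\mathcal T$ as a map from $h$-tensors to $h'$-tensors. Let $P_{s'}$ denote symmetrization, and define $K=P_{s'}(\mathcal T\otimes I^{\otimes(s-h)})$ on symmetric $s$-tensors. Then $\langle u^{\otimes s'},Ku^{\otimes s}\rangle=\mathcal T[u^{\otimes l}]$ for unit $u$.

Let $W_i$ be the restriction of the $i$-tensor $\mathcal T[u^{\otimes(l-i)}]$ to $u^\perp$. By Banach's theorem, its entries in an orthonormal basis have variance at most one. In the decomposition
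$$
Ku^{\otimes s}=\sum_{i=0}^{h'}\binom{h'}iP_{s'}\bigl(W_i\otimes u^{\otimes(s'-i)}\bigr)
$$
the terms are orthogonal, and symmetrization divides the squared norm by $\binom{s'}i$. Hence
$$
\mathbb E\|Ku^{\otimes s}\|^2\le\sum_i\binom{h'}i^2\binom{s'}i^{-1}p^i\le(1+ph'/s')^{h'}\le v:=w^{h'} .
$$
The same argument gives $\mathbb E\|K^\top u^{\otimes s'}\|^2\le v$.

Set $B_1=I+v^{-1}\mathbb EKK^\top$, $B_2=I+v^{-1}\mathbb EK^\top K$, and $K_0=B_1^{-1/2}KB_2^{-1/2}$. The two bounds give $\|B_1^{1/2}u^{\otimes s'}\|^2\le2$ and $\|B_2^{1/2}u^{\otimes s}\|^2\le2$. Therefore $\|\mathcal T\|\le2\|K_0\|$.

Both $\mathbb EK_0K_0^\top$ and $\mathbb EK_0^\top K_0$ are at most $vI$. Their common trace is at most $v\binom{p+s-1}s\le v(ew)^s$. The left side of (A.1) involves only moments of order $k$, so we may apply it to the symmetric dilation of $K_0$. This gives $\mathbb E\|K_0\|^k\le(kv)^{k/2}(ew)^s$. ∎

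The next two lemmas move an error law into the required class. Distances between laws are in total variation.

**Lemma A.2.** *Let $\xi,\gamma$ be independent standard normal vectors. Let $\mu$ be an even function of $\xi$ with $\mathbb E\mu\mu^\top\le\rho^2I$. Then $\mathcal E_2$ contains a law with standard normal first block within distance $2\rho$ of the law of $(\xi,\gamma+\mu)$.*

*Proof.* We may assume $0<d:=2\rho<1$. The second moment matrix $V$ of $(1,\gamma+\mu)$ satisfies $\|V-I\|\le\rho+\rho^2\le d$. Hence $\{I-(1-d)V\}/d$ is positive semidefinite with upper left entry $1$. It is therefore the second moment matrix of $(1,\gamma')$ for a Gaussian vector $\gamma'$, which we take independent of $\xi$.

Replace $\gamma+\mu$ by $\gamma'$ on an independent event of probability $d$. The second block now has mean zero and covariance $I$. It is uncorrelated with $\xi$ because $\mu$ is even. ∎

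The last lemma is a weighted form of Theorem 1.1 of O'Donnell and Zhao (2018), applied to the signs of the errors. The proof follows their duality argument.

**Lemma A.3.** *Let $\mathfrak F$ be a family of subsets of $\{1,\dots,n\}$ of size at most $k$, closed under taking subsets. Let $f>0$ be a probability density relative to $\mathcal N(0,I_n)$. With independent half-normal $a_i$, define*
$$
\hat f_a(T)=2^{-n}\sum_{s\in\{\pm1\}^n}f(a_1s_1,\dots,a_ns_n)\,s^T,\qquad \Lambda^2=\mathbb E\sum_{T\in\mathfrak F}k^{|T|}\bigl(\hat f_a(T)-\mathbb 1_{T=\emptyset}\bigr)^2,
$$
*where $s^T=\prod_{i\in T}s_i$. Then there is a law within distance $9\Lambda$ of $f$ under which the $|\varepsilon_i|$ are independent half-normal and $(\varepsilon_i)_{i\in T}$ is standard normal for every $T\in\mathfrak F$.*

*Proof.* Fix $a$, and let $\Lambda_a^2=\sum_{\emptyset\ne T\in\mathfrak F}k^{|T|}\hat f_a(T)^2$. Let $H\ge0$ be a function on the cube with Fourier support in $\mathfrak F$. We use hypercontractivity, Hölder's inequality, and the bound $\|H\|_2\le e^k\|H\|_1$ for functions of degree at most $k$ (O'Donnell, 2014, Chapter 9):
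$$
\Bigl(\sum_Tk^{-|T|}\hat H(T)^2\Bigr)^{1/2}\le\|H\|_{1+1/k}\le\|H\|_1^{\frac{k-1}{k+1}}\|H\|_2^{\frac2{k+1}}\le e^2\hat H(\emptyset).
$$
Thus $\sum_{T\ne\emptyset}\hat f_a(T)\hat H(T)\le8\Lambda_a\hat H(\emptyset)$ for every such $H$.

By Farkas' lemma, there is $g_a\ge0$ with mean $8\Lambda_a$ and $\hat g_a(T)=-\hat f_a(T)$ for all nonempty $T\in\mathfrak F$. Choose the solution of least Euclidean norm, which is measurable in $a$. Normalize $f_a+g_a$ to have mean one, and use it as the conditional density of the signs given $a$. It makes the signs in each $T\in\mathfrak F$ uniform. Its $L_1$ distance from $f_a$ is at most $|\hat f_a(\emptyset)-1|+16\Lambda_a$. Averaging over $a$ completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 2.1

By $(\nabla^2m)$, the map $G(\cdot)$ is $N^{-1/2}$-Lipschitz in operator norm on the ball. For any $G_1$ of full column rank,
$$
G_1^+-G^+=G_1^+(G-G_1)G^++(G_1^\top G_1)^{-1}(G_1-G)^\top(I-GG^+). \tag{B.1}
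$$

On $\Omega$, the distance between $\mathcal N(\tilde\theta,t^2r^2I)$ and $\mathcal N(\theta^*,t^2r^2I)$ is at most $1/t$. Couple these laws maximally, conditionally on $(\varepsilon,\tilde\theta)$. This gives $\theta^\circ\sim\mathcal N(\theta^*,t^2r^2I)$, independent of $\varepsilon$, with $\mathbb P(\Omega,\ \bar\theta\ne\theta^\circ)\le1/t$.

Put $\varkappa=t^{3/2}r\sqrt{p/N}$. By Markov's inequality, $\|\theta^\circ-\theta^*\|\le\varkappa\sqrt N$ with probability at least $1-1/t$. We work on this event intersected with $\Omega\cap\{\bar\theta=\theta^\circ\}$.

Write $B=G(\theta^\circ)^+$ and $\tilde G=G(\tilde\theta)$. Since $\varkappa\le1/8$, we have $\|B\|\le8/7$, and both $BG$ and $B\tilde G$ are within $2/7$ of $I_p$. Definition (2.1) gives
$$
\hat\theta-\theta^*=(B\tilde G)^{-1}B(\varepsilon+\varrho),\qquad \varrho=m(\theta^*)-m(\tilde\theta)+\tilde G(\tilde\theta-\theta^*), \tag{B.2}
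$$
where $\|\varrho\|\le r^2/(2\sqrt N)$. Dropping $\varrho$ and replacing $\tilde G$ by $G$ changes the right side by at most $Cr(r+\|B\varepsilon\|)/\sqrt N$.

Next, by (B.1), the matrix
$$
L=(BG)^{-1}B-G^+=(BG)^{-1}B(I-GG^+)
$$
has norm at most $C\varkappa$. Both $B$ and $L$ are functions of $\theta^\circ$. Conditionally on $\theta^\circ$, Markov's inequality gives $\|B\varepsilon\|\le C\sqrt{tp}$ and $\|QL\varepsilon\|\le C\sqrt t\,\varkappa\|Q\|_{\rm Fr}$, each with probability at least $1-1/t$. The theorem follows. ∎

### B.2 Proof of Theorem 2.2 and Remark 3.1

Put $\delta=r/\sqrt N\le\varkappa_k$ and $\Delta=\tilde\theta-\theta^*$. Identity (B.2) now reads $\hat\theta-\theta^*=\tilde G^+(\varepsilon+\varrho)$. By (B.1), on $\Omega$,
$$
\|\hat\theta-\theta^*-G^+\varepsilon\|\le C\bigl\{r^2/\sqrt N+\delta\|GG^+\varepsilon\|+\|(\tilde G-G)^\top\varepsilon\|\bigr\}. \tag{B.3}
$$
Here $\mathbb E\|GG^+\varepsilon\|^2=p$. With $\mathcal T_l=\frac{N^{(l-1)/2}}{l!}\sum_i\varepsilon_i\nabla^lm_i(\theta^*)$, the Taylor expansion gives
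$$
(\tilde G-G)^\top\varepsilon=\sum_{l\ge2}l\,\mathcal T_l\bigl[(\Delta/\sqrt N)^{\otimes(l-1)}\bigr]. \tag{B.4}
$$
On $\Omega$, its norm is at most $\Gamma=\sum_{l\ge2}l\delta^{l-1}\|\mathcal T_l\|$.

Affine coordinates of $m$ do not enter $\mathcal T_l$, so Lemma A.1 applies. Take $s_0=\lceil k/\log(e^2p/k)\rceil\le k/2$, and put $\beta=\sqrt w\,(ew)^{s_0/k}$. This choice gives
$$
w\le3p\ell_k/k,\qquad (ew)^{s_0/k}\le Cp^{1/k},\qquad\beta\le\sqrt e\,w .
$$
In particular, $\ell_k\delta^2\beta\le C\varkappa_k^2$, and $\delta^2\beta\le1/2$ when $c$ is small. Summing over $l=2h$ and $l=2h+1$ yields
$$
\mathbb E\Gamma\le2\sqrt k\sum_{h\ge1}(2h+1)\beta^h\bigl(\delta^{2h-1}+\sqrt w\,\delta^{2h}\bigr)\le C\sqrt{kw\,\delta^2\beta}\le C\varkappa_k\sqrt p .
$$
Two applications of Markov's inequality in (B.3) prove the theorem.

In the setting of Remark 3.1, $\|\mathcal T_l\|\le\|\varepsilon\|=O_{\mathbb P}(\sqrt N)$ for all $l$. Hence (B.4) equals $2N^{-1/2}\mathcal T_2A\varepsilon+o_{\mathbb P}(\sqrt p)$. The value $\mathbb E\|\mathcal T_2A\varepsilon\|^2$ involves only fourth moments, so it can be computed for Gaussian errors. For these, Cauchy–Schwarz and Lemma A.1 with $k=4p$, $s_0=p$ bound it by $O(p^2)$. Thus (B.3) is $o_{\mathbb P}(\sqrt p)$ when $p\ll N$. ∎

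### B.3 Proof of Lemma 3.1

The formula for $F$ follows by differentiation, using $\lambda^2J/R^2=b^2$.

Fix $\|\theta\|\ge R/2$ and a real unit vector $h$. For complex $z$ with $|z|\le r_1:=R/(8\sqrt J)=32b\sqrt N$, write $\theta+zh=x+\mathrm iy$. Then $\|y\|^2\le\|x\|^2/(9J)$. Since $J$ is even, the second block of $m(\theta+zh)$ is rational in $z$. Its norm is at most
$$
\lambda\Bigl(\frac{\|x\|^2+\|y\|^2}{\|x\|^2-\|y\|^2}\Bigr)^{J/2}\le2\lambda=16br_1 .
$$
Cauchy's estimate gives $\|\nabla^lm(\theta)[h^{\otimes l}]\|\le l!\,16b\,r_1^{1-l}$ for $l\ge2$. This implies both smoothness conditions. ∎

### B.4 The reflection argument

Consider any model $m(\theta)=(\theta,m_{\rm II}(\theta))$ on the sphere of radius $R$, with $p\to\infty$ and $p/R^2\to0$. Let $\xi,\gamma$ be independent standard normal vectors. Put $Z=\theta+\xi$, and reflect $\theta$ in the line through $Z$:
$$
\theta'=2\langle\theta,Z\rangle Z/\|Z\|^2-\theta .
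$$
Write $u=\theta/R$, $u'=\theta'/R$, $\xi_\perp=\xi-\langle u,\xi\rangle u$, and $\eta=\xi_\perp/\|\xi_\perp\|$. The vector $\eta$ is uniform on the unit sphere of $u^\perp$. Almost surely, $u$ and $u'$ span a plane, and its projector is $P=uu^\top+\eta\eta^\top$.

**Lemma B.1.** *Let $\Psi(u,u')=\Psi(u',u)$, and put $\mu=\Psi(u,u')-m_{\rm II}(\theta)$. Suppose that for each $\theta$, the class $\mathcal E$ contains a law within distance $d$ of the law of $(\xi,\gamma+\mu)$. Then $\mathscr R^*(\mathcal E)\ge1-2d-o(1)$.*

*Proof.* At a cost of $2d$ in risk, we may use the errors $(\xi,\gamma+\mu)$. The data are then $Y=(Z,\Psi(u,u')+\gamma)$.

Draw $\theta$ uniformly from the sphere. Given $Z$, its density is proportional to $e^{\langle\theta,Z\rangle}$, which is invariant under the reflection. Since $\Psi$ is symmetric, $(Y,\theta)$ and $(Y,\theta')$ have the same law. For any estimator, $\|\hat\theta-\theta\|^2+\|\hat\theta-\theta'\|^2\ge\|\theta-\theta'\|^2/2$. Its average risk is therefore at least
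$$
\mathbb E\min\Bigl\{\frac{\|\theta-\theta'\|^2}{4p},1\Bigr\}=\mathbb E\min\Bigl\{\frac{R^2\|\xi_\perp\|^2}{p\|Z\|^2},1\Bigr\}\to1.\qquad∎
$$

### B.5 Proof of Theorem 3.2

Take $\Psi=\lambda\{(p-1)P-I_p\}/(p-2)$. Then
$$
\mu=\lambda\,\frac{p-1}{p-2}\Bigl(\eta\eta^\top-\frac{I_p-uu^\top}{p-1}\Bigr)
$$
is centered and even in $\xi$. For every matrix $A$, the fourth moments of the uniform law on a sphere give $\operatorname{Var}(\eta^\top A\eta)\le2\|A\|_{\rm Fr}^2/(p^2-1)$. Hence Lemma A.2 applies with $\rho=\sqrt2\lambda/(p-2)$, and Lemma B.1 gives the lower bound. The estimator $Z$ gives the upper bound. ∎

### B.6 Proof of Theorem 3.3

Put $\omega_0=75R^2\sqrt{kJ}\,p^{-3/2}$, which is an absolute multiple of $b^2\sqrt{kJ^3N^2/p^3}$. In both cases of the theorem, for large $p$,
$$
\omega_0\le1,\qquad(32\omega_0)^{J/2}\le p^{-2j-5},\qquad\lambda\le p . \tag{B.5}
$$
Indeed, (3.2) gives $32\omega_0\le1/e$. In the second case, $\omega_0$ decays as a fixed power of $p$ for every fixed $J$, so a large constant $J$ suffices.

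*Step 1: a symmetric tensor.* Let $\rho=\langle u,u'\rangle$, and let $v,v'$ be the basis dual to $u,u'$ in their plane:
$$
v'=\frac{u'-\rho u}{1-\rho^2},\qquad v=u-\rho v' .
$$
For $D\subseteq\{1,\dots,J\}$, let $v_D$ be the tensor product with $v'$ at the positions in $D$ and $v$ elsewhere. Define
$$
\Psi=\lambda U\sum_D\rho^{\min(|D|,\,J-|D|)}v_D .
$$
Exchanging $u$ and $u'$ exchanges $v_D$ and $v_{D^c}$, so $\Psi$ is symmetric. Since $u^{\otimes J}=\sum_D\rho^{|D|}v_D$,
$$
\mu=\lambda U\sum_{|D|>J/2}\bigl(\rho^{J-|D|}-\rho^{|D|}\bigr)v_D . \tag{B.6}
$$
Every remaining term has more than $J/2$ factors in the random direction $\eta$. The absolute values of the coefficients in the sum add up to at most $2^J$.

*Step 2: overlaps.* Fix $u$. The event
$$
\mathcal G=\Bigl\{\sum_i\xi_i^4\le4p,\quad\langle u,\xi\rangle^2\le\sqrt p,\quad\|\xi_\perp\|^2\ge p/2\Bigr\}
$$
has probability $1-o(1)$, uniformly in $u$. We set $\mu=0$ outside $\mathcal G$, which changes the error law by $o(1)$. On $\mathcal G$ we have $\|\xi\|^2\le2p\le R^2/4$, and therefore
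$$
v'=\tau\xi_\perp,\qquad0<\tau=\frac{\|Z\|^2}{2\langle u,Z\rangle\|\xi_\perp\|^2}\le\frac{5R}p .
$$

Let $\tilde\xi$ have the same coordinate magnitudes as $\xi$ and independent signs. Denote the two sign vectors by $s,\tilde s$, and mark all quantities built from $\tilde\xi$ by a tilde. Let $\omega=|\langle v',\tilde v'\rangle|$ when $\xi,\tilde\xi\in\mathcal G$, and $\omega=0$ otherwise. In the first case, $|\langle v',\tilde v\rangle|$ and $|\langle v,\tilde v'\rangle|$ are at most $\omega$, and $|\langle v,\tilde v\rangle|\le1+\omega$. So (B.6) gives
$$
|\langle\mu,\tilde\mu\rangle|\le\lambda^2\{16(\omega+\omega^2)\}^{J/2}. \tag{B.7}
$$
Moreover,
$$
\omega\le25R^2p^{-2}\Bigl(\Bigl|\sum_i\xi_i^2s_i\tilde s_i\Bigr|+\sqrt p\Bigr).
$$
Khintchine's inequality, applied conditionally on magnitudes with $\sum_i\xi_i^4\le4p$, yields $\|\omega\|_{L_{kJ}}\le\omega_0$. By (B.5),
$$
\|\langle\mu,\tilde\mu\rangle\|_{L_k}\le\lambda^2(32\omega_0)^{J/2}\le\kappa:=p^{-2j-3}. \tag{B.8}
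$$

On $\mathcal G$ we also have $\|v'\|^2\le50R^2/p\le\sqrt p$. The pointwise bound (B.7) with $\tilde\xi=\xi$ then gives $\|\mu\|^2\le p^{2J}$. Put $x_i=\mu_i\tilde\mu_i$. Since each tensor entry is repeated $M$ times,
$$
\sum_ix_i^2\le\|\mu\|^2\|\tilde\mu\|^2/M\le\kappa^2 . \tag{B.9}
$$

*Step 3: exact independence.* The density of $(\xi,\gamma+\mu)$ relative to the standard normal law is $f(\xi,y)=\exp(\langle y,\mu\rangle-\|\mu\|^2/2)$. Apply Lemma A.3 to the family of sets $T=(T_1,T_2)$, split by blocks, with $|T|\le k$ and $|T_1|\le j$.

Averaging over the signs of the second block gives
$$
\hat f_a(T)=\mathbb E_s\Bigl[s^{T_1}e^{-\|\mu\|^2/2}\prod_{i\in T_2}\sinh(a_i\mu_i)\prod_{i\notin T_2}\cosh(a_i\mu_i)\Bigr].
$$
We have $\mathbb E_{a_i}\cosh(a_i\mu_i)\cosh(a_i\tilde\mu_i)=e^{(\mu_i^2+\tilde\mu_i^2)/2}\cosh x_i$, and the same identity holds for $\sinh$. With $\Pi=\prod_i\cosh x_i$, it follows that
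$$
\mathbb E\bigl(\hat f_a(T)-\mathbb 1_{T=\emptyset}\bigr)^2=\mathbb E\Bigl[s^{T_1}\tilde s^{T_1}\Bigl(\Pi\prod_{i\in T_2}\tanh x_i-\mathbb 1_{T_2=\emptyset}\Bigr)\Bigr].
$$

Let $\Sigma_l$ be the $l$-th elementary symmetric polynomial in the numbers $\tanh x_i$. Sum first over the sets $T_2$ of each size. Since $\sum_{|T_1|\le j}k^{|T_1|}\le ep^{2j}$, we obtain
$$
\Lambda^2\le ep^{2j}\,\mathbb E\Bigl[\Pi-1+\Pi\sum_{l=1}^kk^l|\Sigma_l|\Bigr].
$$

By (B.9), $1\le\Pi\le1+\kappa$. Put $A=|\langle\mu,\tilde\mu\rangle|+\kappa$. Since $|\tanh x-x|\le x^2$, we have $|\sum_i\tanh x_i|\le A$, and also $\sum_i\tanh^2x_i\le A^2$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ shows that $|\prod_i(1+z\tanh x_i)|\le e^{3/2}$ on the circle $|z|=1/A$. Cauchy's estimate gives $|\Sigma_l|\le e^{3/2}A^l$.

By (B.8), $\mathbb EA^l\le(2\kappa)^l$ for $l\le k$. Consequently $\Lambda^2\le Cp^{2j}k\kappa\le Cp^{-2}$. Lemma A.3 now provides a law in $\mathcal E_{k,j}$ at distance $o(1)$, uniformly in $u$. Lemma B.1 gives the lower bound, and the estimator $Z$ gives the upper bound. ∎

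### B.7 Proof of Theorem 4.1

In this proof, constants depend on $\alpha$ and $\mathtt C_X$. Put $t_i=X_i^\top u$ and
$$
\sigma_0(t)=\sigma(t)-t/2=\alpha^{-1}\log\{2\cosh(\alpha t/2)\}.
$$
The class $\mathcal E_2$ is invariant under orthogonal maps. Divide the data by $\varsigma$, pass to normalized sums and differences, and rotate the differences. The model takes the form of Section B.4, where $m_{\rm II}$ consists of the values $\sqrt2\,\sigma_0(t_i)/\varsigma$ and $n-p$ zeros. By duality, $(X)$ implies for every unit $u$ that
$$
\sum_i(t_i^2-1)^2=\sum_it_i^4-n\le\mathtt C_X(n+p^2). \tag{B.10}
$$

*Part 1.* Since $\sigma''$ is bounded, (B.10) gives $(\nabla^2m)$ with $N=cn/\varsigma^2$. Further, $F=I_p+V$ with
$$
0\le V=n^{-1}\sum_i\tanh^2(\alpha t_i/2)X_iX_i^\top\le I_p .
$$
Hence (2.2) holds, and $F^{-1}\le I_p-V/2$. By (B.10) and the Paley–Zygmund inequality, a fixed fraction of the $t_i^2$ exceed $1/2$. Thus $\operatorname{tr}V\ge2c_1p$, which proves the claim.

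*Part 2.* The product formula for $\cosh$ and Frullani's integral give
$$
\sigma_0(t)=\sigma_0(0)+\int_0^\infty(1-e^{-\tau t^2})\,\nu(d\tau),\qquad\nu(d\tau)=\frac1{\alpha\tau}\sum_{l\ge1}e^{-\pi^2(2l-1)^2\tau/\alpha^2}d\tau .
$$
All moments of $\nu$ of order at least one are finite. Define
$$
\psi(y)=\sigma_0(0)+\int_0^\infty\bigl(1-\sqrt{1+2\tau}\,e^{-\tau y}\bigr)\nu(d\tau),\qquad\varphi_i(x)=\psi(t_i^2+x^2)-\sigma_0(t_i).
$$
Then $\mathbb E\varphi_i(g)=0$ for standard normal $g$. The derivatives $\psi',\psi''$ are bounded on $[0,\infty)$, and $\varphi_i'',\varphi_i'''$ are bounded uniformly in $i$.

Take $\Psi_i=\sqrt2\,\psi(\|PX_i\|^2)/\varsigma$, with zeros in the remaining coordinates. This function is symmetric in $u,u'$, and $\mu_i=\sqrt2\,\varphi_i(X_i^\top\eta)/\varsigma$ is even in $\xi$.

We first bound the mean of $\mu$. Let $\eta_1$ be a coordinate of $\eta$ in $u^\perp$. In law, $(X_i^\top\eta)^2=(p-t_i^2)\eta_1^2$ and $g^2=\chi^2_{p-1}\eta_1^2$, with independent factors. Compare both with $(p-1)\eta_1^2$, using Taylor's formula of first and second order respectively. This gives
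$$
|\mathbb E\varphi_i(X_i^\top\eta)|\le C(|t_i^2-1|+1)/p .
$$
By (B.10) and $n\le p^2$, we obtain $\|\mathbb E\mu\|\le C/\varsigma$.

For the variance, fix a unit $a\in\mathbb R^n$ and put
$$
H(\eta)=\sum_ia_i\varphi_i(X_i^\top\eta),\qquad B(\eta)=\sum_ia_i\varphi_i''(X_i^\top\eta).
$$
The field $\nabla H-(\mathbb EB)\eta$ is odd, hence centered, and its tangential part is the spherical gradient of $H$. Apply the Poincaré inequality on the sphere twice, as in Bobkov et al. (2017):
$$
(p-2)^2\operatorname{Var}H\le\mathbb E\|\nabla^2H-(\mathbb EB)I_p\|_{\rm Fr}^2=\mathbb E\Bigl\|\sum_ia_i\varphi_i''\,(X_iX_i^\top-I_p)\Bigr\|_{\rm Fr}^2+p\operatorname{Var}B .
$$
The first term is at most $Cp^2$ by $(X)$. One more application of the Poincaré inequality gives
$$
(p-2)\operatorname{Var}B\le\mathbb E\Bigl\|\sum_ia_i\varphi_i'''X_i\Bigr\|^2\le Cn .
$$
Thus $\operatorname{Var}H\le C$, and $\mathbb E\mu\mu^\top\le C\varsigma^{-2}I$ uniformly in $u$. Lemmas A.2 and B.1 complete the proof. ∎
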